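\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{\Large\bf Nonconvergent Equilibria under Best-Worst Voting Rules:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a best-worst rule, each voter gives one point to the nearest candidate
and takes $c$ points from the farthest. For a uniform electorate on an interval,
score-maximising candidates and $0\le c<1$, Cahan and Slinko characterised the
nonconvergent pure-strategy equilibria by five conditions. We give a short,
self-contained proof of their theorem. Once the negative votes are deducted
from the two end half-electorates, a nonconvergent profile is an equilibrium
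exactly when both outermost positions are shared and every score is at least
as large as the largest half-electorate. The five conditions restate this
criterion, so their necessity and sufficiency follow together.
\end{abstract}

\section{Introduction}
\label{intro}

In the spatial model of \citet{hotelling} and \citet{downs}, candidates pick
platforms on a line and voters prefer nearer platforms to more distant ones.
Where the candidates settle depends on how these preferences are counted.
Plurality counts first places only. A \emph{best-worst} rule also charges a
candidate $c\ge0$ points for each last place.

The main theorem of \citet[Theorem~4.3]{cs} describes all equilibria in which
the candidates do not adopt a common platform, for uniformly distributed
voters, any number of score-maximising candidates and any $0\le c<1$. Its proof
has two separate halves. Necessity rests on four lemmata, concerning the
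outermost positions, small moves by a paired candidate, the scores of different
pairs, and the number of candidates at one position. Sufficiency is checked for
eleven kinds of deviation, which depend on where the candidate starts as well
as on where she goes.

We prove the same theorem from two observations. First, negative votes reach
only the two outermost positions, so they can be deducted from the two end
half-electorates. The result is a single list of numbers, in terms of which the
scores at outer and inner positions obey the same formula. Second, a deviating
candidate is just an entrant to the field formed by her rivals. Provided that
they occupy two or more positions, the supremum of what she can earn is the
largest number on their list. Equilibrium then comes down to one inequality per
position, together with the requirement that the outermost positions be shared.
The argument needs one lemma, with three cases up to symmetry, and it proves
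both directions at once. It assumes no earlier result, not even the
characterisation for plurality.

Section~\ref{rellit} identifies the ideas that come from earlier work, and
Section~\ref{themodel} sets up the notation. The theorem is proved in
Section~\ref{results}, and Section~\ref{conclusion} concludes. The lemma is in
the Appendix.

\section{Related literature}
\label{rellit}

For plurality, the equilibria are due to \citet{el}; see also \citet{dks}.
In the language of firms, Eaton and Lipsey require that the peripheral firms be
paired and that no whole market be smaller than any half-market. Our
Proposition~\ref{criterion} is modelled on this criterion and reduces to it
when $c=0$. Comparing the value of a relocation with every candidate's score is
likewise an established idea for plurality. As \citet{bb} report, it is among
the conditions given by \citet{hv} for a general electorate.

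Best-worst rules were axiomatised by \citet{gmm}. They are scoring rules, a
class whose convergent equilibria were determined by \citet{cox} and whose
nonconvergent equilibria were studied by \citet{cs17}. The fact that an
outermost candidate cannot stand alone is found in both of the last two papers,
and we prove it by the usual inward move.

The closest work is \citet{cs}, from which we take the model, the terminology
and the statements of Proposition~\ref{large} and Theorem~\ref{main}. Our
references and comparisons are to its arXiv version. The numbers called $h_0$
and $h_q$ below occur there as the payoffs from small outward moves.
\citet{bb} allow nonuniform electorates. They obtain necessary conditions for
any number of candidates and exact results for four and five, and they cite
Cahan and Slinko for the uniform characterisation. Their Lemma~3.2 records
where the negative votes fall, and for uniform voters their identities~(3.3)
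read $h_0=h_1$ and $h_{q-1}=h_q$ in our notation.

What we add is the treatment of $h_0$ and $h_q$ as half-electorates like all
the others, in or out of equilibrium, and the short derivation of the whole
theorem that this permits.

\section{The model}
\label{themodel}

Voters have total mass one and are uniform on $[0,1]$. Each of $m\ge2$
candidates chooses a platform $x_i\in[0,1]$. A profile $x=(x_1,\ldots,x_m)$ has
occupied positions $x^1<\cdots<x^q$, with $n_k$ candidates at $x^k$. It is
\emph{nonconvergent} if $q\ge2$. We write $[q]=\{1,\ldots,q\}$, and $x_{-i}$
for the profile of $m-1$ candidates that remains when candidate $i$ is removed.

Voters rank the candidates by distance, breaking ties uniformly at random.
Under the rule $s=(c,m)$, where $c\ge0$, a first place is worth $1$, a last
place $-c$, and any other place $0$. Candidate $i$ maximises her expected total
score $v_i(x)$. Thus $x$ is an equilibrium if $v_i(t,x_{-i})\le v_i(x)$ for
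every $i$ and every $t\in[0,1]$. A nonconvergent Nash equilibrium is called an
NCNE.

The \emph{full-electorate} $I_k$ is the interval of voters for whom $x^k$ is a
nearest occupied position. The point $x^k$ cuts it into left and right
\emph{half-electorates} $I_k^L$ and $I_k^R$. Writing $\ell$ for length, we have
\[
\ell(I_1^L)=x^1,\qquad
\ell(I_k^R)=\ell(I_{k+1}^L)=\frac{x^{k+1}-x^k}{2}\quad(1\le k<q),\qquad
\ell(I_q^R)=1-x^q.
\]
We call $I_1^L$ and $I_q^R$ the \emph{end} half-electorates, and all others
\emph{inner}.

\section{Results}
\label{results}

We begin by counting votes. Let $\mu=(x^1+x^q)/2$. The farthest occupied
position is $x^1$ for voters to the right of $\mu$, and $x^q$ for voters to its
left. Negative votes therefore cost $c(1-\mu)$ at $x^1$, cost $c\mu$ at $x^q$,
and cost nothing elsewhere. Deducting these amounts from the lengths of the end
half-electorates gives the list of \emph{net half-electorates}
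\begin{equation}\label{list}
h_0=x^1-c(1-\mu),\quad
h_k=\frac{x^{k+1}-x^k}{2}\ \ (1\le k<q),\quad
h_q=1-x^q-c\mu .
\end{equation}
Candidates at one position share both kinds of vote equally, so for every
$k\in[q]$,
\begin{equation}\label{score}
v_i(x)=\frac{h_{k-1}+h_k}{n_k}\qquad\text{if } x_i=x^k .
\end{equation}
Let $H=H(x)=\max\{h_0,\ldots,h_q\}$. The two end entries may be negative, but
the others are positive. In particular, $H>0$ when $q\ge2$.

Formula~\eqref{score} also gives the score after any move.
Lemma~\ref{entry} reads off from it that
$\sup_t v_i(t,x_{-i})=H(x_{-i})$ whenever $x_{-i}$ is nonconvergent. This leads
to the following test for equilibrium.

\begin{prop}\label{criterion}
Let $c\ge0$. A nonconvergent profile $x$ is an equilibrium if and only if
$n_1,n_q\ge2$ and $v_i(x)\ge H(x)$ for every candidate $i$.
\end{prop}

\begin{proof}
A candidate alone at an outermost position gains by moving inwards, by
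Lemma~\ref{entry}(a). So we may assume that $n_1,n_q\ge2$. Removing any
candidate $i$ then leaves $x^1$ and $x^q$ occupied, and by Lemma~\ref{entry}(b)
she has no profitable move if and only if $H(x_{-i})\le v_i(x)$.

If $i$ shares her position, removing her does not change the
list~\eqref{list}. If she is alone at $x^k$, then $1<k<q$, and removing her
merely replaces the positive entries $h_{k-1}$ and $h_k$ by their sum, which is
$v_i(x)$. In neither case is an entry larger than $v_i(x)$ created or
destroyed. Hence $H(x_{-i})\le v_i(x)$ if and only if $H(x)\le v_i(x)$.
\end{proof}

The test explains at once why only weights below one are of interest.

\begin{prop}[\citealp{cs}]\label{large}
If $c\ge1$, there is no NCNE.
\end{prop}

\begin{proof}
The scores add up to $1-c$, so an NCNE has $1-c\ge mH>0$.
\end{proof}

We turn to the characterisation. Its first condition limits the number of
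candidates at a position, the next two fix the spacing around pairs, and the
last two compare the remaining electorates.\footnote{Condition (ii) includes
$\ell(I_1^R)=\ell(I_q^L)$ even when no inner position holds a pair, as in Cahan
and Slinko's verbal statement of that condition.}

\begin{thm}[\citealp{cs}]\label{main}
Let $s=(c,m)$ with $0\le c<1$. Let $x$ be a nonconvergent profile, and put
$I^p=\ell(I_1^R)$. Then $x$ is an NCNE if and only if all of the following
hold:
\begin{itemize}
\item[(i)] $n_1=n_q=2$, and $n_k\le2$ for every $k\in[q]$;
\item[(ii)] $\ell(I_q^L)=I^p$, and $\ell(I_k^L)=\ell(I_k^R)=I^p$ whenever
$1<k<q$ and $n_k=2$;
\item[(iii)] $\ell(I_1^L)=\ell(I_q^R)=I^p+c/2$;
\item[(iv)] whenever $n_k=1$, no inner half-electorate is longer than $I_k$;
\item[(v)] no inner half-electorate has length greater than $I^p$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{score}, the inequality in Proposition~\ref{criterion} reads
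$h_{k-1}+h_k\ge n_kH$ at position $x^k$. Since $h_{k-1},h_k\le H$ and $H>0$, it
fails if $n_k\ge3$, and for $n_k=2$ it holds exactly when $h_{k-1}=h_k=H$.
Thus $x$ is an NCNE if and only if (i) holds and
\begin{align}
h_{k-1}=h_k&=H \quad\text{whenever } n_k=2, \label{pairs}\\
h_{k-1}+h_k&\ge H \quad\text{whenever } n_k=1. \label{singles}
\end{align}

Assume (i). It remains to match \eqref{pairs} and \eqref{singles} with
(ii)--(v). From \eqref{list},
\[
h_0-h_q=(1+c)(2\mu-1).
\]
So $h_0=h_q$ forces $\mu=1/2$, as does $\ell(I_1^L)=\ell(I_q^R)$. When
$\mu=1/2$, we have $h_0=\ell(I_1^L)-c/2$ and $h_q=\ell(I_q^R)-c/2$. Hence (iii)
is equivalent to $h_0=h_q=I^p$.

Conditions (ii), (iii) and (v) together therefore say that $h_{k-1}=h_k=I^p$
whenever $n_k=2$, and that no entry of the list exceeds $I^p$. As $I^p=h_1$ and
$n_1=2$, this is equivalent to \eqref{pairs}. Given \eqref{pairs}, the longest
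inner half-electorate has length $h_1=H$. A position with $n_k=1$ is not
outermost, so it has $\ell(I_k)=h_{k-1}+h_k$, and (iv) is
exactly~\eqref{singles}.
\end{proof}

Cahan and Slinko observe that these equilibria have the same configurations as
those of plurality, with the platforms drawn towards the median. The following
corollary expresses that observation as a formula.

\begin{cor}\label{contraction}
Let $0\le c<1$. The map $y\mapsto x$ given by $x_i=c/2+(1-c)y_i$ is a bijection
from the NCNE of plurality with $m$ candidates to the NCNE of the rule $(c,m)$.
\end{cor}

\begin{proof}
The map is a bijection from $[0,1]^m$ to $[c/2,1-c/2]^m$, and by (iii) the
latter set contains every NCNE of $(c,m)$. It preserves $q$ and each $n_k$, and
multiplies the length of every inner half-electorate by $1-c$. So $x$ satisfies
(i), (ii), (iv) and (v) together if and only if $y$ does. Finally,
$x^1-c/2=(1-c)y^1$ and $1-x^q-c/2=(1-c)(1-y^q)$. Thus $x$ satisfies (iii) with
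weight $c$ if and only if $y$ satisfies it with weight $0$.
\end{proof}

\textbf{Example.} Let $0\le c<1$, and place six candidates with
$(n_1,\ldots,n_4)=(2,1,1,2)$. Condition~\eqref{pairs} says that the list has
the form $(H,H,g,H,H)$ with $0<g\le H$, and \eqref{singles} is then automatic.
Adding the scores gives $6H+2g=1-c$. The NCNE with this configuration are
therefore the profiles with
\[
x^1=1-x^4=\frac c2+H,\qquad x^2=1-x^3=\frac c2+3H,\qquad
\frac{1-c}{8}\le H<\frac{1-c}{6}.
\]

\section{Conclusion}
\label{conclusion}

With uniform voters, the effect of negative votes on nonconvergent equilibria
is captured by a deduction from the two end half-electorates. After this
deduction, the Eaton--Lipsey criterion applies unchanged. The bound of two
candidates per position, the balance of the electorates around a pair and the
equality of all pairs' scores need no separate arguments, since each is
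contained in
\[
n_kH\le h_{k-1}+h_k\le 2H .
\]
Uniformity matters because it gives an entrant the same score throughout a gap
between rivals. For other distributions a point deep inside a gap may be better
than points near its ends, and half-electorates alone no longer decide
equilibrium \citep{bb}.

\section{Appendix}
\label{appendix}

Here we prove the lemma used in Proposition~\ref{criterion}. It depends only on
the vote count~\eqref{score}.

\begin{lemma}\label{entry}
Let $c\ge0$, and let $z=x_{-i}$ be the profile of candidate $i$'s rivals.
\begin{itemize}
\item[(a)] If $i$ is strictly to the left of all her rivals, or strictly to
the right of them all, she gains by a small move towards them.
\item[(b)] If $z$ is nonconvergent, then $\sup_{t\in[0,1]}v_i(t,z)=H(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $q$, $n_k$, $h_k$ and $H$ refer to $z$, whose occupied positions
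are $z^1<\cdots<z^q$. Applying \eqref{score} to the profile $(t,z)$ gives
\[
v_i(t,z)=
\begin{cases}
h_0-\frac{1+c}{2}\,(z^1-t) & \text{if } t<z^1,\\[2pt]
h_k & \text{if } z^k<t<z^{k+1},\\[2pt]
(h_{k-1}+h_k)/(n_k+1) & \text{if } t=z^k,\\[2pt]
h_q-\frac{1+c}{2}\,(t-z^q) & \text{if } t>z^q.
\end{cases}
\]
Indeed, in the first line her two net half-electorates are
$t-c\bigl(1-(t+z^q)/2\bigr)$ and $(z^1-t)/2$. In the second they are
$(t-z^k)/2$ and $(z^{k+1}-t)/2$. In the third the list is that of $z$, and the
fourth is the mirror image of the first.

The first and last lines give (a). For (b), note that $H>0$ and $n_k+1\ge2$, so
no line exceeds $H$. Conversely, every positive entry of the list, and hence
$H$, is attained or approached. The inner entries are attained in the second
line. If $h_0>0$, then $z^1\ge h_0>0$, so she can approach $z^1$ from the left,
with score tending to $h_0$. The same reasoning applies to $h_q$.
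\end{proof}

\end{document}
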